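# CONCAVE DYNAMIC PROGRAMMING WITH GENERAL BASIS FUNCTIONS VIA EXCESS DEMAND

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers discounted stochastic dynamic programs with a concave reward, a compact convex feasible set and an affine law of motion. We give an algorithm that accepts any smooth basis for the value function, with no nonexpansiveness requirement. Its expected value loss is at most $2\varrho\varepsilon/(1-\varrho)^2+\delta$, where $\varrho$ is the discount factor and $\varepsilon$ is the sup-norm error of the best concave approximation with coefficients in a given ball. The expected number of one-period concave problems solved is polynomial in $1/\delta$, $1/(1-\varrho)$ and a scale constant of the model and basis, and does not otherwise depend on the dimension. A simulation test certifies the loss with high probability. Methods confined to a fixed grid can need exponentially many points, even when the value function is quadratic.

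## 1. Introduction

A dynamic program with a continuous state is usually solved by choosing a parametric class $\mathcal F$ and searching it for a stand-in for the value function $v^*$. The most common search procedure is fitted value iteration, which alternates the Bellman operator $T$ with an operator $L$ that fits a member of $\mathcal F$ to values on a grid. This procedure can diverge even when $v^*\in\mathcal F$ (Tsitsiklis and Van Roy, 1996). Building on Gordon (1995), Stachurski (2006, Theorem 5.2) showed that if $L$ is nonexpansive in the sup-norm, then stopping at tolerance $\delta$ yields a policy $\pi$ with

$$v^*(x_0)-v_\pi(x_0)\le\frac{2}{(1-\varrho)^2}\big(\varrho\delta+\|v^*-Lv^*\|_\infty\big).\tag{1}$$

This is the kind of bound a modeler wants. It measures error by the value that the policy forgoes, and it asks only that the single function $v^*$ be approximated well. The restriction on $L$, however, rules out Chebychev interpolation, cubic spline interpolation and most least squares fits.

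The question left open is whether a good basis is enough by itself. Can $\|v^*-Lv^*\|_\infty$ be replaced by the error of the *best* approximation in $\mathcal F$, at a reasonable computational cost? For general programs there is a known obstacle: exponentially many simulator calls may be needed even when that error is zero (Weisz, Amortila and Szepesvári, 2021; Weisz, Szepesvári and György, 2022).

We show that for concave programs the answer is yes. The method reads the gradient of a trial function $w$ as a system of prices for the state variables:

```
initialize w
repeat
    simulate a state X (the supply) and quote the price ∇w(X)
    find the state Y that a trader would buy at this price (the demand)
    adjust the coefficients of w so as to move ∇w(X) along Y − X
until the allotted number of rounds is used
```

Suppose that the reward is concave, the feasible set is compact and convex, and the law of motion is affine. Let $\mathcal F$ consist of the combinations of smooth basis functions with coefficients in a ball. Then the policy $\pi$ returned by the method satisfies

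$$\mathbf E\big[v^*(x_0)-v_\pi(x_0)\big]\le\frac{2\varrho}{(1-\varrho)^2}\inf_{w\in\mathcal F,\ w\text{ concave}}\|v^*-w\|_\infty+\delta\tag{2}$$

after polynomially many one-period concave maximizations (Theorem 5.2 and Corollary 5.1). The iterates need not be concave, the reward need not be differentiable, and constraints may bind. If $v^*$ is Lipschitz and concave envelopes of the trial functions can be computed, then a variant attains (2) for any continuous basis, with the infimum taken over all of $\mathcal F$ (Theorem 5.3).

The proof rests on one inequality. In its simplest form, with $v^*$ differentiable and the one-period problems solved exactly, it states that

$$\mathbf E\big[(\nabla v^*(X)-\nabla w(X))\cdot(Y-X)\big]\ \ge\ \frac{(1-\varrho)^2}{\varrho}\big(v^*(x_0)-v_{\pi_w}(x_0)\big),\tag{3}$$

where $\pi_w$ is the policy generated by $w$ and $(X,Y)$ is simulated as in Section 4. Thus excess demand points toward the correct prices, by a margin proportional to the value loss, however far $w$ is from $v^*$. This is a dynamic form of the revealed preference condition used by Arrow, Block and Hurwicz (1959) to prove stability of price adjustment.

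There are two additional contributions. First, the same simulation gives an upper confidence bound on the value loss, without the smooth primitives and interior choices that Euler residual bounds require (Theorem 5.1). Second, no choice of $L$ on a fixed grid can deliver (2) unless the number of grid points is exponential in the dimension (Theorem 5.4).

The closest earlier work is as follows. In operations research and machine learning, de Farias and Van Roy (2003) bound the error of approximate linear programming by a best approximation error. Their program has a constraint for every state/action pair, and their sampling analysis (2004) uses a distribution derived from an optimal policy. Shariff and Szepesvári (2020) require a small set of states whose feature vectors contain all others in their convex hull. Munos and Szepesvári (2008) treat least squares iteration when $\mathcal F$ is nearly closed under $T$ and the sampling distribution dominates those generated by all policies. None of these conditions is needed here. For concave programs, cutting plane methods need no basis, but their complexity bounds are exponential in the dimension (Lan, 2022; Zhang and Sun, 2022).

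Upper bounds on $v^*$ obtained from price processes are classical (Rockafellar and Wets, 1976), and our Lemma 6.1 is such a bound. Brown and Smith (2014) build bounds from gradients of approximate value functions, Leclère et al. (2020) from a dual Bellman recursion, and Daryalal, Bodur and Luedtke (2024) from multipliers that are linear in functions of the exogenous shocks. Huh (2026) is a recent application to portfolio choice. What we believe to be new is (3), and with it a guarantee for the *policy* when prices are functions of the endogenous state.

Within economics, Santos (2000) bounds errors by Euler residuals in smooth, strongly concave models with interior solutions. Den Haan and Marcet (1990) fit marginal values on simulated paths, and finding the state that corresponds to a given price recalls Carroll (2006). Rust (1997) obtains polynomial complexity under restrictions on the transition density, which Bray (2022) shows to be severe.

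Section 2 sets up the problem and Section 3 the approximation architecture. Section 4 relates value loss to gains from trade. Results are stated in Section 5 and proved in Section 6.

## 2. Formulation of the Problem

We write $|\cdot|$ for the Euclidean norm and $\operatorname{osc}f:=\sup f-\inf f$. A function on a compact set is called $C^1$ if it is continuously differentiable on a neighborhood of that set. All selections are understood to be Borel measurable.

The state space is $S\subset\mathbb R^d$, and $\Gamma(x)$ is the nonempty set of feasible actions at $x$, a subset of some Euclidean space. Let

$$K:=\{(x,u):x\in S,\ u\in\Gamma(x)\},\qquad K(x):=\{x\}\times\Gamma(x).$$

A typical element of $K$ is written $a$, and $x(a)$ is its state component. The pair $a$ earns the reward $r(a)$ and leads to the state $F(a,Z)\in S$. The shocks $Z$ are independent over time with distribution $\varphi$, and the discount factor is $\varrho\in(0,1)$.

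**Assumption 2.1.** The sets $S$ and $K$ are compact and convex, and $r$ is continuous and concave on $K$. The law of motion is $F(a,z)=M(z)a+m(z)$, with $M$ and $m$ measurable and $M$ bounded.

This assumption is in force throughout. We fix $R>0$ such that $\operatorname{diam}S\le R$ and $\|M(z)\|\operatorname{diam}K\le R$ for all $z$.

One example is Samuelson's (1971) storage model with $d$ commodities and bounded harvests. There $x$ is supply, $u\in[0,x]$ is carryover, $r=U(x-u)$ and $F=\sigma u+z$ with $\sigma<1$. Concave production with free disposal also fits: the action includes planned output $y\in[0,f(k)]$, and $F=zy$.

A *policy* $\pi$ assigns to each $x$ a distribution on $K(x)$. From the initial state $x_0$ it generates states $x_t$ and pairs $a_t$, and its value is $v_\pi(x_0):=\mathbf E\sum_{t\ge0}\varrho^tr(a_t)$. The value function is $v^*:=\sup_\pi v_\pi$, and the Bellman operator is

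$$Tf(x):=\sup_{a\in K(x)}\Big\{r(a)+\varrho\int f(F(a,z))\varphi(dz)\Big\}.$$

It is standard that $v^*$ is bounded and upper semicontinuous, that $Tv^*=v^*$, and that a nonrandomized optimal policy exists (Bertsekas and Shreve, 1978). Since $T$ preserves concavity, $v^*$ is concave.

For bounded measurable $f$, put

$$\Delta_f(a):=f(x(a))-r(a)-\varrho\int f(F(a,z))\varphi(dz).$$

A telescoping sum gives, for every policy,

$$v_\pi(x_0)=f(x_0)-\sum_{t\ge0}\varrho^t\,\mathbf E\Delta_f(a_t).\tag{4}$$

Let $\Delta:=\Delta_{v^*}$, which is nonnegative. The *value loss* of $\pi$ is then

$$\mathcal E(\pi):=v^*(x_0)-v_\pi(x_0)=\sum_{t\ge0}\varrho^t\,\mathbf E\Delta(a_t).\tag{5}$$

Our unit of work is the *static problem*: maximize $r$ plus a given linear function, over $K$ or over one of the sets $K(x)$. This is an ordinary concave program involving no expectation and no value function. We also suppose that one can draw $Z$ from $\varphi$ and evaluate $M(Z)$ and $m(Z)$.

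## 3. The Approximation Architecture

Let $\mathcal H$ be a separable Hilbert space, let $\phi\colon S\to\mathcal H$, and fix $B>0$. The trial functions are

$$w_\theta(x):=\langle\theta,\phi(x)\rangle,\qquad\theta\in\Theta:=\{\theta\in\mathcal H:\|\theta\|\le B\}.$$

When $\mathcal H$ is Euclidean, the coordinates of $\phi$ are the basis functions.

**Assumption 3.1.** The map $\phi$ is $C^1$. In the operator norm, $\|D\phi(x)\|\le G$ and $\|D\phi(x)-D\phi(y)\|\le\beta|x-y|$ for all $x,y\in S$.

We say that a $C^1$ function $w$ has *scale* $\Lambda$ if

$$\operatorname{osc}r\le\Lambda,\qquad R|\nabla w(x)|\le\Lambda,\qquad R^2|\nabla w(x)-\nabla w(y)|\le\Lambda|x-y|\qquad(x,y\in S).$$

Under Assumption 3.1, every trial function has scale

$$\Lambda:=\max\{\operatorname{osc}r,\ BGR,\ B\beta R^2\}.\tag{6}$$

The approximation error of a $C^1$ function $w$ will be measured by

$$e(w):=\sup_{x,y\in S}D_w(x,y),\qquad D_w(x,y):=v^*(y)-v^*(x)-\nabla w(x)\cdot(y-x).$$

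This is the amount by which $\nabla w$ fails to be a supergradient of $v^*$. It is controlled by the usual measures of fit.

**Lemma 3.1.** *Let $w$ be $C^1$ and let $\varepsilon:=\|v^*-w\|_\infty$.*

(i) *If $w-\frac c2|\cdot|^2$ is concave for some $c\ge0$, then $e(w)\le2\varepsilon+2R\sqrt{c\varepsilon}$. In particular, $e(w)\le2\varepsilon$ when $w$ is concave.*

(ii) *If $v^*$ is $C^1$ and $v^*+\frac\mu2|\cdot|^2$ is concave for some $\mu>0$, then $e(w)\le\sup_S|\nabla v^*-\nabla w|^2/(2\mu)$.*

*Proof.* For $\tau\in(0,1]$, concavity of $v^*$ gives

$$v^*(y)-v^*(x)\le\frac{v^*(x+\tau(y-x))-v^*(x)}{\tau}\le\nabla w(x)\cdot(y-x)+\frac{2\varepsilon}{\tau}+\frac{cR^2\tau}{2}.$$

For (i), take $\tau=1$ if $cR^2\le4\varepsilon$, and otherwise let $\tau$ decrease to $2\sqrt{\varepsilon/c}/R$. For (ii), observe that

$$D_w(x,y)\le|\nabla v^*(x)-\nabla w(x)|\,|y-x|-\tfrac\mu2|y-x|^2,$$

and maximize over $|y-x|$. □

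**Example 3.1.** (**Polynomials**) Any finite family of polynomials satisfies Assumption 3.1, including Chebychev and Smolyak bases. If $S$ lies in the unit ball and $\phi(x)=(x,x^{\otimes2},\dots,x^{\otimes j})$, then $G=j^{3/2}$ and $\beta=j^{5/2}$ will do in every dimension.

**Example 3.2.** (**Cubic splines**) Take a cubic B-spline basis with mesh size $h$, and take $B$ large enough. On an interval, Schoenberg's operator $L$ maps $v^*$ to a concave spline, so $\inf_\Theta e(w_\theta)\le2\|v^*-Lv^*\|_\infty$. The infimum can be much smaller. If $v^*$ is $C^4$ and strongly concave on a box, some spline matches its gradient to order $h^3$, and Lemma 3.1(ii) gives $\inf_\Theta e(w_\theta)=O(h^6)$.

**Example 3.3.** (**Kernels**) If $\phi$ is the feature map of the kernel $\exp(-|x-y|^2/(2h^2))$, then $G=1/h$ and $\beta=\sqrt3/h^2$ in every dimension. Here $\mathcal H$ is infinite-dimensional, but each iterate below is a finite combination of derivatives of the kernel.

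## 4. A Digression on Gains from Trade

Stachurski (2006, Section 4) defends value loss as a measure of error on the ground that it reflects unexploited gains from trade. It cannot be evaluated directly, since it involves $v^*$. In this section we construct a gain from trade that can be.

Fix a $C^1$ function $w$, and consider the problem

$$\max_{a\in C}\ f(a),\qquad f(a):=r(a)-p\cdot x(a)+\varrho\int w(F(a,z))\varphi(dz).\tag{7}$$

We use two versions of it.

- The *owner's problem at $x$* has $C=K(x)$ and $p=0$. This is the usual maximization step.
- The *buyer's problem at $x$* has $C=K$ and $p=\nabla w(x)$. The buyer chooses the state as well as the action, and pays for it at the price that $w$ quotes at $x$.

As $w$ need not be concave, we ask only that the first order conditions hold approximately. Given $a\in C$, freeze next period's prices at the levels that $a$ induces, and let

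$$\Pi_a(b):=r(b)-p\cdot x(b)+\varrho\int\nabla w(F(a,z))\cdot F(b,z)\,\varphi(dz).$$

The profit that a price taker forgoes by choosing $a$ is

$$\gamma(a):=\max_{b\in C}\Pi_a(b)-\Pi_a(a).$$

Every local maximizer of (7) has $\gamma(a)=0$. If $w$ is concave, then $\max_Cf-f(a)\le\gamma(a)$.

A *solver with tolerance $\eta$* is a procedure which, for each owner's or buyer's problem, returns a random $a\in C$ with $\mathbf E\gamma(a)\le\eta$. It uses fresh randomness at each call. Exact maximization is a solver with tolerance zero. The following lemma, proved in Section 6, shows that static problems suffice.

**Lemma 4.1.** *If $w$ has scale $\Lambda$, then for each $n\in\mathbb N$ there is a solver with tolerance $5\Lambda/\sqrt n$. Each call uses $n$ static problems and at most $n^2$ shock draws and evaluations of $\nabla w$.*

Given a solver, $\pi_w$ denotes the policy that applies it to the owner's problem at the current state.

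Now imagine a dealer who, from date one onward, buys and sells the state variables at the quoted prices. The *trading path from $x$* starts with $X_0=Y_0=x$, $P_0=0$, and the pair $b_0$ returned for the owner's problem at $x$. For $s\ge1$,

$$X_s:=F(b_{s-1},Z_s),\qquad P_s:=\nabla w(X_s),\qquad Y_s:=x(b_s),$$

where $b_s$ is the pair returned for the buyer's problem at $X_s$. The agent arrives with $X_s$, exchanges it for $Y_s$, and carries on from $Y_s$. Net of payments to the dealer, the agent earns

$$\bar v_w(x):=\mathbf E\sum_{s\ge0}\varrho^s\big[r(b_s)-P_s\cdot(Y_s-X_s)\big].$$

In the storage model, $Y_s$ is the sum of consumption demand and speculative demand at the spot price $P_s$, so $Y_s-X_s$ is excess demand in the ordinary sense.

Our test statistic is the gain from having the dealer available, with an allowance for the solver:

$$\mathcal C(w):=\bar v_w(x_0)-v_{\pi_w}(x_0)+\frac{\eta}{1-\varrho}.$$

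Finally, a *market sample for $w$* is a pair $(X,Y)$ generated as follows.

1. Draw $t\ge0$ and $s\ge1$ independently, with probabilities $(1-\varrho)\varrho^t$ and $(1-\varrho)\varrho^{s-1}$.
2. Follow $\pi_w$ from $x_0$ for $t$ periods, reaching $x_t$.
3. Run the trading path from $x_t$ up to its date $s$, and set $(X,Y):=(X_s,Y_s)$.

This takes $t+s+1$ solver calls, or $2/(1-\varrho)$ on average.

## 5. Results

The first theorem shows that $\mathcal C(w)$ is a valid bound on the value loss, that it is small when $w$ is accurate, and that it can be estimated. Part (i) contains (3).

**Theorem 5.1.** *Let Assumption 2.1 hold, let $w$ be $C^1$, and let the solver have tolerance $\eta$.*

(i) *If $(X,Y)$ is a market sample for $w$, then*
$$\mathcal E(\pi_w)\le\mathcal C(w)\le\frac{\varrho\,\mathbf ED_w(X,Y)+\eta}{(1-\varrho)^2}.$$

(ii) *We have $(1-\varrho)\mathcal C(w)\le2\varrho\,e(w)+2\eta$. If $w$ is concave, then also $(1-\varrho)\mathcal C(w)\le\varrho\operatorname{osc}(Tw-w)+2\eta$.*

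(iii) *If $w$ has scale $\Lambda$, then $\mathcal C(w)$ can be estimated to within $\delta$, with probability at least $1-q$, from $\lceil8\Lambda^2(1-\varrho)^{-2}\delta^{-2}\log(2/q)\rceil$ simulations. Each uses $2/(1-\varrho)$ solver calls on average.*

**Remark 5.1.** For concave $w$ and exact maximization, $\mathcal C(w)$ is never worse than the classical bound $\varrho\operatorname{osc}(Tw-w)/(1-\varrho)$ (see Puterman, 1994, Section 6.6). Evaluating the classical bound calls for a global search of $S$, whereas $\mathcal C(w)$ needs only simulation.

Now consider the algorithm in Figure 1.

```
set θ_1 = 0 and α = B / (G R √N)
for k = 1, ..., N
    draw a market sample (X, Y) for the trial function with coefficients θ_k
    set g_k = Dφ(X)(Y − X)
    let θ_{k+1} be the point of Θ nearest to θ_k + α g_k
draw k uniformly from {1, ..., N}
return the trial function ŵ with coefficients θ_k, and its policy
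```

Figure 1. Excess Demand Algorithm

**Theorem 5.2.** *Let Assumptions 2.1 and 3.1 hold, let the solver have tolerance $\eta$ for every trial function, and put $e^*:=\inf_{\theta\in\Theta}e(w_\theta)$. The output of the excess demand algorithm satisfies*

$$\mathbf E\,\mathcal E(\pi_{\hat w})\le\mathbf E\,\mathcal C(\hat w)\le\frac{1}{(1-\varrho)^2}\Big(\varrho e^*+\frac{BGR}{\sqrt N}+\eta\Big).$$

By Lemma 3.1, $e^*\le2\|v^*-w_\theta\|_\infty$ whenever $\theta\in\Theta$ and $w_\theta$ is concave. The next result therefore gives (2).

**Corollary 5.1.** *Let Assumptions 2.1 and 3.1 hold, let $\Lambda$ be as in* (6)*, and let $0<\delta\le\Lambda/2$. Put $\kappa:=\Lambda/((1-\varrho)^2\delta)$ and use the solver of Lemma 4.1.*

(i) *With $N=\lceil4\kappa^2\rceil$ and $n=\lceil100\kappa^2\rceil$, the expected value loss is at most $\varrho e^*/(1-\varrho)^2+\delta$. The expected number of static problems is $O(\kappa^4/(1-\varrho))$.*

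(ii) *For $0<q\le1/2$, an expected $O(\kappa^6\log^2(\kappa/q))$ static problems suffice to produce a trial function $w$ and a number $c$ such that, with probability at least $1-q$,*
$$\mathcal E(\pi_w)\le c\le\frac{\varrho e^*}{(1-\varrho)^2}+\delta.$$

*Each static problem is accompanied by $O(\kappa^2)$ shock draws and gradient evaluations. All implied constants are absolute.*

**Remark 5.2.** The dimension and the number of basis functions matter only through $\Lambda$ and the cost of the individual operations. The exponents are worst case figures, and we make no claim about speed in applications. Nor do we claim that $(\theta_k)$ converges. The guarantee is for an iterate chosen at random or selected by the test.

**Remark 5.3.** The factor $(1-\varrho)^{-2}$ is the same as in (1). At least one power is unavoidable for policies generated by trial functions. To see this, let $S=\Gamma(x)=[0,1]$, $F=u$ and $r=x-cu$ with $0<c<\varrho$, and let zero be the only trial function. Then $e^*=1$, and the loss under exact maximization is $(\varrho-c)/(1-\varrho)$. We do not know whether the second power can be removed at polynomial cost.

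The third theorem drops smoothness of the basis and competes with every member of the class, concave or not. For continuous $w$ and $\lambda>0$, define the smoothed concave envelope

$$\tilde w(x):=\max_\nu\Big\{\int w\,d\nu-\frac{|\bar\nu-x|^2}{2\lambda}\Big\},\tag{8}$$

where $\nu$ ranges over the distributions on $S$ and $\bar\nu$ is the mean of $\nu$. The *envelope version* of the algorithm draws market samples for $\tilde w_{\theta_k}$ and returns the policy of the chosen envelope. Its update direction is $g_k:=\phi(Y)-\int\phi\,d\nu$, where $\nu$ attains (8) at $X$.

**Theorem 5.3.** *Let Assumption 2.1 hold and let $v^*$ be Lipschitz with constant $\ell$. Let $\phi$ be continuous, with $\|\phi(x)-\phi(y)\|\le G_0$ on $S$. With step size $B/(G_0\sqrt N)$ and a solver of tolerance $\eta$, the envelope version returns a policy $\pi$ such that*

$$\mathbf E\,\mathcal E(\pi)\le\frac{1}{(1-\varrho)^2}\Big(2\varrho\inf_{\theta\in\Theta}\|v^*-w_\theta\|_\infty+\frac{BG_0}{\sqrt N}+\frac{\lambda\ell^2}{4}+\eta\Big).$$

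*Every envelope has scale $\max\{\operatorname{osc}r,R^2/\lambda\}$, so Lemma 4.1 applies.*

The number of static problems is again polynomial, but each gradient evaluation now requires solving (8). That problem does not involve the model. It is a concave program on $S$ when $w$ is concave, and otherwise requires global optimization.

The last theorem shows that a grid fixed in advance cannot support bounds of this kind.

**Theorem 5.4.** *Let $S$ be the unit ball of $\mathbb R^d$, let $x_0=0$, and fix a grid in $S$ with fewer than $\frac12\exp(\varrho^2d/32)$ points. There are two programs satisfying Assumption 2.1, with $\Gamma\equiv[0,1]$, $\operatorname{osc}r\le2$ and $R=3$, such that:*

(i) *they have the same law of motion, and the same rewards at every grid point;*

(ii) *each value function is a constant plus a concave quadratic form whose matrix has Frobenius norm at most one;*

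(iii) *for every bounded upper semicontinuous $w$, the policy that takes the smallest maximizer in the owner's problem loses at least $\varrho^2/256$ in one of the two programs.*

By (i), fitted value iteration on this grid produces the same $w$ for both programs, whatever operator $L$ is used. By (ii) and Example 3.1, the excess demand algorithm with a quadratic basis solves both to any accuracy, using a number of static problems that does not depend on $d$.

## 6. Proofs

We begin with Theorem 5.1. The first lemma is weak duality. It says that a price taker with access to the dealer does at least as well as the optimal plan, which involves no trade.

**Lemma 6.1.** *For every $x\in S$ we have $v^*(x)\le\bar v_w(x)+\eta/(1-\varrho)$.*

*Proof.* Run a nonrandomized optimal policy from $x$, using the same shocks $Z_1,Z_2,\dots$ as the trading path. Call its states $x_s^*$ and its pairs $a_s^*$. Since $a_0^*\in K(x)$ and $a_s^*\in K$, the pair $a_s^*$ is feasible in the problem for which $b_s$ was returned. Hence

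$$\Pi_{b_s}(a_s^*)\le\Pi_{b_s}(b_s)+\gamma(b_s).$$

The shock $Z_{s+1}$ is independent of $(b_s,a_s^*)$. Taking expectations therefore gives

$$\mathbf E\big[r(a_s^*)-P_s\cdot x_s^*+\varrho P_{s+1}\cdot x_{s+1}^*\big]\le\mathbf E\big[r(b_s)-P_s\cdot Y_s+\varrho P_{s+1}\cdot X_{s+1}\big]+\eta.$$

Multiply by $\varrho^s$ and sum over $s\ge0$. All terms are bounded and $P_0=0$. On the left the price terms cancel, leaving $v^*(x)$. The right side sums to $\bar v_w(x)+\eta/(1-\varrho)$. □

The second lemma is the counterpart of (4) for trading paths.

**Lemma 6.2.** *For every bounded measurable $f$ and every $x\in S$,*

$$\bar v_w(x)=f(x)-\sum_{s\ge0}\varrho^s\,\mathbf E\Delta_f(b_s)+\sum_{s\ge1}\varrho^s\,\mathbf E\big[f(Y_s)-f(X_s)-P_s\cdot(Y_s-X_s)\big].$$

*Proof.* By the definition of $\Delta_f$,

$$\mathbf Er(b_s)=\mathbf E\big[f(Y_s)-\varrho f(X_{s+1})-\Delta_f(b_s)\big].$$

Insert this in the definition of $\bar v_w(x)$, and use $Y_0=x$ and $P_0=0$. □

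*Proof of Theorem 5.1.* (i) The first inequality is Lemma 6.1 at $x_0$. For the second, consider the trading path from $x$ and define

$$J(x):=\sum_{s\ge1}\varrho^s\,\mathbf ED_w(X_s,Y_s),\qquad\bar\Delta(x):=\mathbf E\Delta(b_0).$$

Apply Lemma 6.2 with $f=v^*$. Since $\Delta(b_s)\ge0$ for $s\ge1$,

$$\bar v_w(x)-v^*(x)+\bar\Delta(x)\le J(x).\tag{9}$$

Together with Lemma 6.1, this gives

$$\bar\Delta(x)\le J(x)+\frac{\eta}{1-\varrho},\qquad x\in S.\tag{10}$$

The pair $b_0$ has the distribution that $\pi_w$ assigns to $x$. So if $(x_t)$ is generated by $\pi_w$, then (5) reads $\mathcal E(\pi_w)=\sum_t\varrho^t\mathbf E\bar\Delta(x_t)$, and

$$\mathcal C(w)=\big[\bar v_w(x_0)-v^*(x_0)+\bar\Delta(x_0)\big]+\frac{\eta}{1-\varrho}+\sum_{t\ge1}\varrho^t\,\mathbf E\bar\Delta(x_t).$$

Apply (9) to the bracket and (10) to each term of the sum. The result is

$$\mathcal C(w)\le\sum_{t\ge0}\varrho^t\,\mathbf EJ(x_t)+\frac{\eta}{(1-\varrho)^2}.$$

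A market sample gives the dates $(t,s)$ probability $(1-\varrho)^2\varrho^{t+s-1}$. The last sum therefore equals $\varrho(1-\varrho)^{-2}\mathbf ED_w(X,Y)$, which proves (i).

(ii) By (9), $\bar v_w(x_0)-v^*(x_0)\le\varrho e(w)/(1-\varrho)$. Next, let $a\in K(x)$ and let $a^*$ attain the maximum in $Tv^*(x)$. Then

$$\begin{aligned}\Delta(a)&=r(a^*)-r(a)+\varrho\int\big[v^*(F(a^*,z))-v^*(F(a,z))\big]\varphi(dz)\\&\le\Pi_a(a^*)-\Pi_a(a)+\varrho e(w)\le\gamma(a)+\varrho e(w).\end{aligned}$$

By (5), $\mathcal E(\pi_w)\le(\varrho e(w)+\eta)/(1-\varrho)$. Adding these two bounds and $\eta/(1-\varrho)$ proves the first claim.

Now let $w$ be concave, and use Lemma 6.2 with $f=w$. Its last sum is nonpositive, and $-\Delta_w\le\sup(Tw-w)$, so

$$\bar v_w(x_0)\le w(x_0)-\mathbf E\Delta_w(b_0)+\frac{\varrho}{1-\varrho}\sup(Tw-w).$$

In the owner's problem at $x$, concavity of $w$ gives $-\Delta_w(a)\ge Tw(x)-w(x)-\gamma(a)$. Hence, by (4),

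$$v_{\pi_w}(x_0)\ge w(x_0)-\mathbf E\Delta_w(b_0)+\frac{\varrho}{1-\varrho}\big(\inf(Tw-w)-\eta\big).$$

Subtracting proves the second claim.

(iii) Draw $t$ with probability $(1-\varrho)\varrho^t$. Run both the trading path and $\pi_w$ from $x_0$ up to date $t$, and record

$$\frac{r(b_t)-P_t\cdot(Y_t-X_t)-r(a_t)+\eta}{1-\varrho}.$$

This takes $2(t+1)$ solver calls. The recorded variable has mean $\mathcal C(w)$ and lies in an interval of length $4\Lambda/(1-\varrho)$. The claim now follows from Hoeffding's inequality. □

For Theorems 5.2 and 5.3 we need the following bound of Zinkevich (2003).

**Lemma 6.3.** *Let $\|g_k\|\le H$, let $\theta_1=0$, and let $\theta_{k+1}$ be the projection of $\theta_k+\alpha g_k$ onto $\Theta$, where $\alpha=B/(H\sqrt N)$. Then*

$$\frac1N\sum_{k=1}^N\langle\theta-\theta_k,g_k\rangle\le\frac{BH}{\sqrt N},\qquad\theta\in\Theta.$$

*Proof.* The projection is nonexpansive in the norm of $\mathcal H$, so

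$$\|\theta_{k+1}-\theta\|^2\le\|\theta_k-\theta\|^2-2\alpha\langle\theta-\theta_k,g_k\rangle+\alpha^2H^2.$$

Summing over $k$ gives $\sum_k\langle\theta-\theta_k,g_k\rangle\le B^2/(2\alpha)+N\alpha H^2/2=BH\sqrt N$. □

*Proof of Theorem 5.2.* Write $w_k:=w_{\theta_k}$, and let $\mathbf E_k$ denote expectation conditional on the rounds before $k$. Fix $\theta\in\Theta$. For the sample drawn in round $k$,

$$D_{w_k}(X,Y)=D_{w_\theta}(X,Y)+\langle\theta-\theta_k,g_k\rangle\le e(w_\theta)+\langle\theta-\theta_k,g_k\rangle.$$

Theorem 5.1(i) now yields

$$(1-\varrho)^2\,\mathcal C(w_k)\le\varrho e(w_\theta)+\varrho\,\mathbf E_k\langle\theta-\theta_k,g_k\rangle+\eta.\tag{11}$$

Average over $k$, take expectations, and apply Lemma 6.3 with $H=GR$. Taking the infimum over $\theta$ completes the proof. □

The solver is a stochastic conditional gradient method, analyzed as in Lacoste-Julien (2016) and Reddi et al. (2016).

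*Proof of Lemma 4.1.* Up to a term that does not depend on $b$,

$$\Pi_a(b)=r(b)-p\cdot x(b)+\varrho\,Q(a)\cdot b,\qquad Q(a):=\int M(z)^\top\nabla w(F(a,z))\,\varphi(dz).$$

Let $\tau:=n^{-1/2}$ and let $a^1$ maximize $r$ on $C$. Given $a^j$, estimate $Q(a^j)$ by the sample mean $\hat Q_j$ over $n$ fresh shocks. Let $b^j$ maximize $r(b)-p\cdot x(b)+\varrho\hat Q_j\cdot b$ on $C$, and set

$$a^{j+1}:=a^j+\tau(b^j-a^j).$$

Return one of $a^1,\dots,a^n$, chosen uniformly. The point $a^{n+1}$ is used only in the analysis, so $n$ static problems suffice.

Put $\epsilon_j:=|\hat Q_j-Q(a^j)|\operatorname{diam}K$. The norm of each sampled vector, multiplied by $\operatorname{diam}K$, is at most $\Lambda$. Hence $\mathbf E\epsilon_j\le\Lambda/\sqrt n$. By the choice of $b^j$,

$$\Pi_{a^j}(b^j)-\Pi_{a^j}(a^j)\ge\gamma(a^j)-\epsilon_j.$$

Let $f$ be the objective in (7). Concavity of $r$, the Lipschitz bound on $\nabla w$ and $|F(b^j,z)-F(a^j,z)|\le R$ imply

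$$f(a^{j+1})-f(a^j)\ge\tau\big(\gamma(a^j)-\epsilon_j\big)-\tau^2\Lambda/2.$$

Each of the three terms of $f$ has oscillation at most $\Lambda$. Summing over $j$, we obtain

$$\frac1n\sum_{j=1}^n\mathbf E\gamma(a^j)\le\frac{3\Lambda}{n\tau}+\frac{\Lambda}{\sqrt n}+\frac{\tau\Lambda}{2}\le\frac{5\Lambda}{\sqrt n}.\qquad\square$$

*Proof of Corollary 5.1.* (i) The stated $N$ and $n$ make each of $BGR/\sqrt N$ and $\eta=5\Lambda/\sqrt n$ at most $(1-\varrho)^2\delta/2$, so Theorem 5.2 gives the bound. The expected number of static problems is $2Nn/(1-\varrho)$.

(ii) Take $N=\lceil256\kappa^2\log(2/q)\rceil$ and $n=\lceil400\kappa^2\rceil$, so that $\eta\le(1-\varrho)^2\delta/4$. The map $\theta\mapsto e(w_\theta)$ is a supremum of continuous affine functions, so it attains its minimum on the weakly compact set $\Theta$. Let $\theta$ be a minimizer.

We have $|\langle\theta-\theta_k,g_k\rangle|\le2\Lambda$. By Lemma 6.3 and the Azuma–Hoeffding inequality, with probability at least $1-q/2$,

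$$\frac1N\sum_{k=1}^N\mathbf E_k\langle\theta-\theta_k,g_k\rangle\le\frac{\Lambda\big(1+\sqrt{8\log(2/q)}\big)}{\sqrt N}\le\frac{(1-\varrho)^2\delta}{4}.$$

On this event, (11) gives $\min_k\mathcal C(w_k)\le\varrho e^*/(1-\varrho)^2+\delta/2$.

Now use Theorem 5.1(iii) to estimate each $\mathcal C(w_k)$ to within $\delta/4$, with failure probability $q/(2N)$. Return the iterate $w$ with the lowest estimate, and let $c$ be that estimate plus $\delta/4$. If all the estimates are accurate, then

$$\mathcal E(\pi_w)\le\mathcal C(w)\le c\le\min_k\mathcal C(w_k)+\delta/2.$$

Since $1/(1-\varrho)\le\kappa$, each round and each estimate takes an expected $O(\kappa^2\log(N/q))$ solver calls. Multiplying by $Nn$ gives the stated count. □

*Proof of Theorem 5.3.* The concave envelope $\xi\mapsto\max\{\int w\,d\nu:\bar\nu=\xi\}$ is concave and upper semicontinuous on $S$, and $\tilde w$ is its Moreau envelope. Hence $\tilde w$ is $C^1$, its gradient is $1/\lambda$-Lipschitz, and $\nabla\tilde w(x)=(\bar\nu-x)/\lambda$ for any $\nu$ attaining (8) at $x$ (Moreau, 1965). This gives the claim about the scale.

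Consider round $k$. Write $w:=w_{\theta_k}$, let $\nu$ attain (8) at $X$, and put $P:=\nabla\tilde w(X)$, so that $\bar\nu-X=\lambda P$. Moving $\nu$ toward the point mass at $Y$ cannot raise the objective in (8). Therefore

$$w(Y)-\int w\,d\nu\le P\cdot(Y-\bar\nu)=P\cdot(Y-X)-\lambda|P|^2.$$

By Jensen's inequality and the Lipschitz condition,

$$\int v^*d\nu\le v^*(\bar\nu)\le v^*(X)+\ell\lambda|P|.$$

Combining the two displays, for any $\theta\in\Theta$,

$$\begin{aligned}D_{\tilde w}(X,Y)&\le(v^*-w)(Y)-\int(v^*-w)\,d\nu+\lambda\big(\ell|P|-|P|^2\big)\\&\le2\|v^*-w_\theta\|_\infty+\langle\theta-\theta_k,g_k\rangle+\lambda\ell^2/4.\end{aligned}$$

Insert this bound in Theorem 5.1(i), applied to $\tilde w$. Then average over $k$, take expectations, and use Lemma 6.3 with $H=G_0$. □

*Proof of Theorem 5.4.* If $\xi$ is uniform on the unit sphere and $|\zeta|\le1$, then $|\xi\cdot\zeta|>\varrho/4$ with probability at most $2\exp(-\varrho^2d/32)$ (Ball, 1997, Lemma 2.2). By a union bound, we can fix a unit vector $\xi$ with $|\xi\cdot\zeta|\le\varrho/4$ at every grid point $\zeta$.

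Write $y:=\xi\cdot x$. Define convex functions $\psi_1\le\psi_2$ by

$$\psi_1(y):=\begin{cases}y^2,&|y|\le\varrho/4,\\ \varrho|y|/2-\varrho^2/16,&|y|>\varrho/4,\end{cases}\qquad\psi_2(y):=y^2.$$

Program $j\in\{1,2\}$ has the law of motion $F=u\xi$ and the concave reward

$$r_j(x,u):=\min\{0,\ \varrho(u-\tfrac12)-\psi_j(y)\}.$$

Part (i) is immediate.

In program 1 we have $r_1\le0$ and $r_1(x,1)=0$ for all $x$. Hence $v^*=0$ and $\Delta=-r_1$. In program 2, put $v(x):=-y^2-\varrho/(4(1-\varrho))$. Then

$$r_2(x,u)+\varrho v(u\xi)\le v(x)-\varrho(u-\tfrac12)^2,$$

with equality at $u=\frac12$. Hence $v^*=v$ and $\Delta(x,u)\ge\varrho(u-\frac12)^2$. This proves (ii).

For (iii), let $\pi_j(x)$ be the smallest maximizer of $r_j(x,u)+\varrho w(u\xi)$. Because $\psi_1\le\psi_2$, the difference $r_2-r_1$ is nondecreasing in $u$, and so $\pi_1\le\pi_2$. At $x_0=0$ the rewards agree, so both policies take the same action $u_0$ and move to $x_1=u_0\xi$.

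Suppose that the loss in program 2 is less than $\varrho^2/256$. By (5), both $u_0$ and $\pi_2(x_1)$ are then within $1/16$ of $\frac12$. It follows that

$$\psi_1(u_0)\ge\frac{7\varrho}{32}-\frac{\varrho^2}{16}\ge\frac{5\varrho}{32},\qquad\pi_1(x_1)-\frac12\le\frac{2}{32}.$$

In program 1, therefore, $\Delta(x_1,\pi_1(x_1))\ge3\varrho/32$. By (5), the loss there is at least $3\varrho^2/32>\varrho^2/256$. □
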